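# Acceleration with Constraints under Strong Growth: Curvature Sets the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without constraints, stochastic gradients that satisfy the strong growth condition permit the accelerated rate $O(1/T^2)$. We show that with constraints the rate is governed by the curvature of the feasible set, even when that set contains a global minimizer. A new variant of linear coupling attains $O(1/T^2)$ on a ball. On half of the same ball, in high dimension, no algorithm beats $1/T$. For an arbitrary compact convex set we bound the error by a single geometric modulus, with no logarithmic factors, and we prove that the dependence on this modulus is optimal.

## 1 Introduction

When a model can fit all of its training data, the noise in its stochastic gradients fades as training succeeds. The *strong growth condition* (SGC) expresses this by bounding the second moment of a stochastic gradient by $\rho$ times the squared norm of the true gradient. Vaswani et al. [2019] proved that SGC is enough for Nesterov acceleration. Paul-Dubois-Taine et al. [2019] gave a simpler proof through the linear coupling framework of Allen-Zhu and Orecchia [2014], in the hope that it would carry acceleration to other settings.

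Both results are unconstrained, and the second paper lists constrained optimization as future work. With exact gradients, a convex constraint costs linear coupling nothing. With noisy gradients there is a real obstacle. The noise scales with the whole gradient, while a projected step makes progress only along the part of the gradient that the constraint does not block. To our knowledge, the best previous guarantee for constrained problems under SGC is $O(1/T)$, even when the feasible set contains an interpolating model.

**Main result.** We attach to the feasible set $X$ a modulus $\omega_X(\delta)$: the largest loss from maximizing a linear function over $X$ when its direction is wrong by $\delta$. Let $f$ be convex and $L$-smooth, with $\|\nabla f(x^*)\|\le G$ at a constrained minimizer $x^*$. For $\rho\ge2$ and $T\ge4\rho$, our algorithm uses $T$ stochastic gradients at feasible points and has error
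$$O\big(L\omega^2+G\omega\big),\qquad \omega=\omega_X\Big(\sqrt{(\rho-1)/T}\Big).$$
Together with our lower bounds, this gives the following minimax rates in high dimension for methods with feasible queries. Here $D$ bounds the diameter, and constants are omitted.

| Feasible set | $\omega_X(\delta)$ | Error when $G=0$ | Additional error when $G>0$ |
|---|---|---|---|
| Ball | $D\delta^2$ | $LD^2\rho^2/T^2$ | $GD\rho/T$ |
| Worst set with a given exponent $\beta\in[1,2]$ | $D\delta^\beta$ | $LD^2(\rho/T)^\beta$ | $GD(\rho/T)^{\beta/2}$ |
| Half-ball, cube, simplex, $\ell_1$-ball | $D\delta$ | $LD^2\rho/T$ | $GD\sqrt{\rho/T}$ |

On the half-ball, the lower bound persists when queries are allowed anywhere and the stochastic gradients come from convex smooth losses with a common feasible minimizer. With feasible queries, the rate $1/T^2$ is already impossible on a three-dimensional cube.

Subsection 1.1 reviews earlier work. Section 2 gives the algorithm and the results, Section 3 contains the analysis, and Section 4 lists open questions. Two proofs are deferred to the appendices.

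### 1.1 Related Work

SGD under strong growth was studied by Schmidt and Le Roux [2013] and Vaswani et al. [2019]. Under the weaker assumption that the variance is controlled by the suboptimality, the optimal rate in the number of samples is $1/T$ [Woodworth and Srebro, 2021]. Ilandarideva et al. [2023] treat this noise model with constraints. Applied under SGC with $\rho\geq 2$, their bound is $O(LD^2\rho/T+GD\sqrt{\rho/T})$ on every set. We improve it polynomially on curved sets. We also show that on flat sets strong growth gives no better rate than the weaker assumption.

Valls et al. [2022] obtain constrained acceleration under a different hypothesis, which bounds the variance by the squared difference of consecutive gradients. Like them, we keep the gradient-difference term in the convexity inequality and use it to absorb noise. Adaptive sampling methods choose batch sizes so that the noise is small relative to the projected step [Xie et al., 2020]. Our batch rule has a different purpose and obeys a fixed budget.

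Curved feasible sets are known to help the Frank–Wolfe method [Garber and Hazan, 2015] and online linear optimization [Huang et al., 2017]. The closest result is that of Tsuchiya and Ito [2024], who prove fast regret bounds for stochastic convex losses on curved sets. Their bounds have $\|\nabla f(x^*)\|$ in the denominator, so they give no fast rate under interpolation. Two ideas in our mirror step come from online learning: turning curvature of the set into curvature of a surrogate loss [Dekel et al., 2017], and choosing step sizes from accumulated curvature [Bartlett et al., 2007]. Our lower bounds use oracles that reveal information rarely, as in Arjevani et al. [2023]. One of them also uses the chain function of Nemirovski [1994], smoothed in the spirit of Guzmán and Nemirovski [2015].

## 2 Algorithm and Results

We fix the setting, state the upper and lower bounds, and then explain the ideas behind them.

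### 2.1 Preliminaries

**Notation and standard assumptions.** All norms are Euclidean, and $c,C$ denote positive universal constants. The set $X\subset\mathbb R^d$, $d\ge2$, is compact and convex with diameter $D>0$. We write $\Pi$ for the projection onto $X$ and $h_X(n)=\max_{x\in X}\langle n,x\rangle$ for its support function.

The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, $x^*$ minimizes it over $X$, and $f^*=f(x^*)$. An instance is *interpolating* if $\nabla f(x^*)=0$. For every $M\ge L$ we have [Nesterov, 2004, Theorem 2.1.5]
$$\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2M}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac M2\|y-x\|^2. \tag{2.1}$$

**Noisy gradient oracle.** A call at $x$ returns $\nabla f(x,u)$ for a fresh random $u$. For $x\in X$ we assume
$$\mathbb E_u[\nabla f(x,u)]=\nabla f(x),\qquad \mathbb E_u\|\nabla f(x,u)\|^2\le\rho\|\nabla f(x)\|^2, \tag{2.2}$$
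where $\rho>1$. An algorithm may be randomized, makes at most $T$ calls, and outputs a point $\hat x\in X$. Its *error* is $\mathbb E f(\hat x)-f^*$. It is *feasible* if all its queries lie in $X$. Throughout,
$$\nu:=\rho-1,\qquad \delta:=\sqrt{\nu/T}.$$
The variance of one call is thus at most $\nu\|\nabla f(x)\|^2$.

**The modulus of the feasible set.** Call $(n,p)$ a *supporting pair* if $\|n\|=1$, $p\in X$ and $\langle n,p\rangle=h_X(n)$. For $s>0$ define
$$\omega_X(s):=\max\big\{s\|x-p\|-\langle n,p-x\rangle:\ (n,p)\text{ a supporting pair},\ x\in X\big\}.$$
Equivalently, $\omega_X(s)$ is the largest value of $h_X(n+v)-\langle n+v,p\rangle$ over supporting pairs and $\|v\|\le s$.

The modulus is convex in $s$ and satisfies $\omega_X(s)\le Ds$. On a ball of radius $r$ we have $\langle n,p-x\rangle\ge\|x-p\|^2/(2r)$, so $\omega_X(s)\le rs^2/2$. More generally, if $\langle n,p-x\rangle$ is at least a constant times $\|x-p\|^q$, as on $q$-uniformly convex sets, then $\omega_X(s)=O(s^{q/(q-1)})$.

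### 2.2 Constrained Stochastic Linear Coupling

Let
$$b:=\lceil120\nu\rceil,\qquad K:=\lfloor T/(2b)\rfloor,\qquad A_k:=k(k+1)/2.$$
Algorithm 1 couples a projected gradient step with a mirror step. Its new feature is the quantity $U_k$, which records how strongly the constraint has pushed back so far. This quantity sets both the step sizes and the batch sizes.

---

**Algorithm 1** Constrained Stochastic Linear Coupling

**Input:** $x_0\in X$, a budget $T$, and parameters $M,r,\bar U$.

Set $y_0=z_0=x_0$, $U_0=0$, $S_0=4M$, $b_1=b$, and $\varphi(U)=\sqrt U/(\sqrt U+\sqrt{\bar U})$.

**for** $k=1,\dots,K$ **do**

1. $x_k\leftarrow(A_{k-1}y_{k-1}+kz_{k-1})/A_k$
2. $g_k\leftarrow$ the average of $b_k$ oracle calls at $x_k$
3. $\eta_k\leftarrow2/S_{k-1}$ and $y_k\leftarrow\Pi(x_k-\eta_kg_k)$
4. $v_k\leftarrow(x_k-y_k)/\eta_k$ and $N_k\leftarrow v_k-g_k$
5. $U_k\leftarrow U_{k-1}+k\|N_k\|$ and $S_k\leftarrow4M+U_k/r$
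6. $z_k\leftarrow\arg\min_{z\in X}\big\{k\langle v_k,z-z_{k-1}\rangle+\frac{S_{k-1}}2\|z-z_{k-1}\|^2+\frac{S_k-S_{k-1}}2\|z-y_k\|^2\big\}$
7. $b_{k+1}\leftarrow b+\big\lfloor\frac T2\big(\varphi(U_k)-\varphi(U_{k-1})\big)\big\rfloor$

**return** $y_K$

---

All iterates lie in $X$, and line 6 is a single projection. Since $\varphi$ is increasing with values in $[0,1)$, the number of calls is at most $Kb+T/2\le T$ on every run.

**Theorem 2.1.** Let $\omega\ge\omega_X(\delta)$, $M\ge L$ and $R=\|x_0-x^*\|$. Run Algorithm 1 with $r=51\omega/\delta^2$ and $\bar U=8c_0A_KM\omega$, where $c_0=22000$. Then
$$\mathbb E f(y_K)-f^*\le CM\Big(\frac{\rho^2R^2}{T^2}+\omega^2\Big)+\frac{\|\nabla f(x^*)\|^2}{M}. \tag{2.3}$$
In particular, if $\rho\ge2$, $T\ge\nu$ and $\|\nabla f(x^*)\|\le G$, then $M=L+G/\omega$ gives
$$\mathbb E f(y_K)-f^*\le C\big(L\omega^2+G\omega\big). \tag{2.4}$$

We have not optimized the constants. In all the lower bounds we assume $T\ge4\nu$, so that $\delta\le1/2$. The hard instances satisfy (2.2) on all of $\mathbb R^d$.

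A standard two-point argument shows that the term $G\omega$ is necessary on every set.

**Proposition 2.2.** For every $X$, every $G>0$ and every algorithm, some instance with $\|\nabla f(x^*)\|\le G$ has error at least $cG\,\omega_X(\delta)$.

The term $L\omega^2$ is necessary whenever a flattest cap of $X$ has room for many separated points.

**Theorem 2.3.** Let $n$ be a unit vector, let $\lambda\ge\kappa/2>0$, and let $m\ge4T$. Suppose that $p_1,\dots,p_m\in X$ satisfy:

1. $\|p_i-p_j\|\ge\kappa$ for $i\ne j$;
2. $h_X(n)-\langle n,p_i\rangle\le\delta\kappa/4$ for all $i$;
3. no open ball of radius $\lambda$ contains more than $m/4$ of the points (this is automatic for $\lambda=\kappa/2$).

Then every feasible algorithm has error at least $cL\delta^2\kappa\lambda$ on some interpolating instance.

**Corollary 2.4.** The following lower bounds hold for feasible algorithms on interpolating instances.

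(a) The error is at least $c\nu LD^2/T$ on the half-ball and the cube when $d\ge C\log(2T)$, and on the simplex and the $\ell_1$-ball when $d\ge4T$.

(b) The error is at least $c\nu L\,T^{-1-1/(d-1)}$ on $[0,1]^d$ for every $d\ge2$.

(c) The error is at least $c\nu^2LD^2/T^2$ on a ball when $d\ge C\log(2T)$.

(d) For every $X$ there is a set $X'$, of dimension $O(\log(2T))$, such that $\omega_{X'}(s)\le\omega_X(s)$ for all $s$ and the error on $X'$ is at least $cL\,\omega_X(\delta)^2$.

By (d) and Proposition 2.2, knowing an upper bound on the modulus never yields a guarantee better than (2.4), up to a constant.

One might hope to escape these bounds by querying outside $X$, or by using the structure of individual losses. The last theorem rules out both.

**Theorem 2.5.** Let $Y\subset\mathbb R^2$ be compact, convex and symmetric about the first axis. Define
$$X=\{(t,y)\in\mathbb R\times\mathbb R^{d-1}:(t,\|y\|)\in Y\},\qquad \omega^\circ=h_Y(1,\delta/4)-h_Y(1,0).$$
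Let $d$ be large enough in terms of $Y$, $\nu$ and $T$. For every algorithm, feasible or not, there is a distribution over convex $\rho L$-smooth losses such that:

- all losses have a common global minimizer in $X$;
- their mean $f$ is $L$-smooth, and their gradients satisfy (2.2) on $\mathbb R^d$;
- the error is at least $L(\omega^\circ)^2/200$, even if the oracle also returns loss values.

For the half-ball $\{(t,y):t\le0,\ t^2+\|y\|^2\le1\}$ we have $\omega^\circ=\delta/4$, so the error is $\Omega(\nu L/T)$. By Theorem 2.1, the same losses can be minimized over the whole unit ball with error $O(\rho^2L/T^2)$. One linear inequality therefore destroys acceleration, for every $\rho>1$.

### 2.3 Main idea of the analysis

The projection splits the sampled gradient as $g_k=v_k-N_k$, where $N_k$ is an outward normal to $X$ at $y_k$. The gradient step pays for the noise caused by $v_k$, just as it does without constraints. It does not pay for the noise caused by $N_k$.

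That noise is paid for by the term $\langle N_k,y_k-x^*\rangle$, which the usual analysis discards. On a curved set this term is at least about $\|N_k\|\,\|y_k-x^*\|^2/(2r)$. It acts as strong convexity of strength proportional to $\|N_k\|$. So the component of the gradient that creates the extra noise also permits the smaller steps that damp it.

The remaining noise is proportional to $\sum_k(U_k-U_{k-1})^2/(U_kb_{k+1})$. With equal batches, bounding this sum loses a logarithm. Line 7 makes the bound telescope within the budget.

In the lower bounds, the gradient has a large normal component that says nothing about the minimizer. Under SGC, this component licenses enough noise to hide a tangential signal of relative size $\delta$.

## 3 Analysis

Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ batches. The quantities $x_k$, $\eta_k$ and $b_k$ are then fixed. The noise $\xi_k:=g_k-\nabla f(x_k)$ satisfies
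$$\mathbb E_{k-1}\xi_k=0,\qquad \mathbb E_{k-1}\|\xi_k\|^2\le\frac{\nu}{b_k}\|\nabla f(x_k)\|^2,\qquad \frac\nu{b_k}\le\frac1{120}. \tag{3.1}$$

Since $\eta_kN_k=(x_k-\eta_kg_k)-y_k$, we have $\langle N_k,y_k-x\rangle\ge0$ for all $x\in X$. Since $x_k\in X$, both $\|N_k\|$ and $\|v_k\|$ are at most $\|g_k\|$. All expectations below are finite because $X$ is compact and $S_k\ge4M$.

The first lemma says that every convex set is as curved as a ball of radius $r$, up to an additive error $\omega$. Its proof is in Appendix A.

**Lemma 3.1** (Curvature lemma)**.** Let $s>0$, $\omega\ge\omega_X(s)$ and $r=51\omega/s^2$. Then $\omega>0$, and every supporting pair $(n,p)$ and every $x\in X$ satisfy
$$\langle n,p-x\rangle\ge\frac{\|x-p\|^2}{2r}-\omega.$$
If $s\le1$, then also $Ds^2\le15\omega$.

Next come the guarantees of the two steps.

**Lemma 3.2** (Descent lemma)**.** For every $x\in X$,
$$f(y_k)-f(x)\le\langle v_k,x_k-x\rangle-\frac{3\eta_k}4\|v_k\|^2-\langle N_k+\xi_k,y_k-x\rangle-\frac{\|\nabla f(x_k)-\nabla f(x)\|^2}{2M}.$$

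*Proof.* Expand around $x_k$, using the upper bound in (2.1) for $y_k$ and the lower bound for $x$:
$$f(y_k)-f(x)\le\langle\nabla f(x_k),y_k-x\rangle+\frac{M\eta_k^2}2\|v_k\|^2-\frac{\|\nabla f(x_k)-\nabla f(x)\|^2}{2M}.$$
Substitute $\nabla f(x_k)=v_k-N_k-\xi_k$. Then use $\langle v_k,y_k-x_k\rangle=-\eta_k\|v_k\|^2$ and $M\eta_k\le1/2$. □

**Lemma 3.3** (Mirror descent guarantee)**.** Let $\Theta_k=\frac{S_k}2\|z_k-x^*\|^2$. Then
$$k\langle v_k,z_{k-1}-x^*\rangle-k\langle N_k,y_k-x^*\rangle\le\frac{k^2\|v_k\|^2}{2S_{k-1}}+\Theta_{k-1}-\Theta_k+\omega k\|N_k\|.$$

*Proof.* Let $Q$ be the objective in line 6. It is $S_k$-strongly convex, so $Q(x^*)\ge Q(z_k)+\Theta_k$. Dropping its last term and completing the square gives $Q(z_k)\ge-k^2\|v_k\|^2/(2S_{k-1})$. Since $S_k-S_{k-1}=k\|N_k\|/r$, we obtain
$$k\langle v_k,z_{k-1}-x^*\rangle\le\frac{k^2\|v_k\|^2}{2S_{k-1}}+\Theta_{k-1}-\Theta_k+k\|N_k\|\frac{\|x^*-y_k\|^2}{2r}.$$
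If $N_k=0$, this is the claim. Otherwise, bound the last term by Lemma 3.1 with $s=\delta$ and the supporting pair $(N_k/\|N_k\|,y_k)$. □

To combine the two guarantees, set
$$w_k=A_k\eta_k=\frac{k(k+1)}{S_{k-1}},\qquad \chi_k=\|\nabla f(x_k)-\nabla f(y_{k-1})\|.$$
With sums over $1\le k\le K$, define
$$V=\mathbb E\sum_kw_k\|\xi_k\|^2,\qquad W=\mathbb E\sum_kw_k\big(\|v_k\|^2+\chi_k^2\big),\qquad B=\mathbb E\sum_kk\|\nabla f(x_k)-\nabla f(x^*)\|^2.$$

**Lemma 3.4** (Coupling lemma)**.** If $K\ge1$, then
$$A_K\big(\mathbb Ef(y_K)-f^*\big)\le2MR^2+\omega\,\mathbb EU_K+V-\frac W4-\frac B{2M}.$$

*Proof.* Add Lemma 3.2 at $x=y_{k-1}$ with weight $A_{k-1}$ and at $x=x^*$ with weight $k$. Line 1 gives
$$A_{k-1}(x_k-y_{k-1})+k(x_k-x^*)=k(z_{k-1}-x^*).$$
Drop the nonpositive term $-A_{k-1}\langle N_k,y_k-y_{k-1}\rangle$ and apply Lemma 3.3, noting that $k^2/(2S_{k-1})\le w_k/2$. With $\Phi_k=A_k(f(y_k)-f^*)+\Theta_k$, the result is
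$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&\omega k\|N_k\|-\frac{w_k}4\|v_k\|^2-\frac{A_{k-1}}{2M}\chi_k^2-\frac k{2M}\|\nabla f(x_k)-\nabla f(x^*)\|^2\\&-\langle\xi_k,A_ky_k-A_{k-1}y_{k-1}-kx^*\rangle.\end{aligned}$$
We have $\chi_1=0$, and $A_{k-1}/(2M)\ge\frac{k-1}{k+1}w_k\ge w_k/4$ for $k\ge2$.

Let $\bar y_k=\Pi(x_k-\eta_k\nabla f(x_k))$, which is fixed under $\mathbb E_{k-1}$. The last term has conditional expectation $-A_k\mathbb E_{k-1}\langle\xi_k,y_k-\bar y_k\rangle$. Projections are nonexpansive, so this is at most $w_k\mathbb E_{k-1}\|\xi_k\|^2$. Take expectations, sum over $k$, and use $\Phi_0=2MR^2$. □

The next lemma controls the noise. It is where the batch rule is used.

**Lemma 3.5** (Noise lemma)**.** If $K\ge1$, then
$$V\le\frac W4+\frac{\|\nabla f(x_0)\|^2}{216M}+427\,r\delta^2\,\frac{\mathbb EU_K^2+\bar U^2}{\bar U}.$$

*Proof.* For $1\le k<K$, write
$$\nabla f(x_{k+1})=\big(\nabla f(x_{k+1})-\nabla f(y_k)\big)+\big(\nabla f(y_k)-\nabla f(x_k)+v_k\big)-\xi_k-N_k.$$
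The second bracket has norm at most $(M\eta_k+1)\|v_k\|\le\frac32\|v_k\|$. Hence
$$\|\nabla f(x_{k+1})\|^2\le4\chi_{k+1}^2+9\|v_k\|^2+4\|\xi_k\|^2+4\|N_k\|^2.$$
Insert this into (3.1). Using $w_{k+1}\le3w_k$, $w_1=1/(2M)$ and $x_1=x_0$, we get
$$V\le\frac{\|\nabla f(x_0)\|^2}{240M}+\frac{27}{120}W+\frac V{10}+4\nu\,\mathbb EZ,\qquad Z:=\sum_{k<K}\frac{w_{k+1}\|N_k\|^2}{b_{k+1}}. \tag{3.2}$$

We bound $Z$ on every run. Let $\Delta_k=\sqrt{U_k}-\sqrt{U_{k-1}}$. Only indices with $\Delta_k>0$ contribute. For these, $w_{k+1}\le6k^2r/U_k$, so
$$w_{k+1}\|N_k\|^2\le6r\frac{(U_k-U_{k-1})^2}{U_k}\le24r\Delta_k^2.$$
Since $b\ge1$, line 7 gives
$$b_{k+1}\ge\frac T2\big(\varphi(U_k)-\varphi(U_{k-1})\big)\ge\frac T2\cdot\frac{\sqrt{\bar U}\,\Delta_k}{(\sqrt{U_K}+\sqrt{\bar U})^2}.$$
As $\sum_k\Delta_k\le\sqrt{U_K}$, it follows that
$$Z\le\frac{48r}T\big(\sqrt{U_K}+\sqrt{\bar U}\big)^2\sqrt{\frac{U_K}{\bar U}}\le\frac{12r}T\cdot\frac{(\sqrt{U_K}+\sqrt{\bar U})^4}{\bar U}\le\frac{96r}T\cdot\frac{U_K^2+\bar U^2}{\bar U}.$$
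Substitute this in (3.2), subtract $V/10$, and multiply by $10/9$. □

*Proof of Theorem 2.1.* Write $G_*=\|\nabla f(x^*)\|$, and note that $b\le120\rho$. If $K=0$, then $T<240\rho$ and
$$f(x_0)-f^*\le G_*R+MR^2/2\le MR^2+G_*^2/(2M),$$
which gives (2.3).

Now let $K\ge1$. We have $U_K\le(U_K^2+\bar U^2)/\bar U$ and $\omega+427r\delta^2\le c_0\omega$. Lemmas 3.4 and 3.5 therefore give
$$A_K\big(\mathbb Ef(y_K)-f^*\big)\le2MR^2+\frac{\|\nabla f(x_0)\|^2}{216M}+c_0\omega\bar U+\frac{c_0\omega}{\bar U}\mathbb EU_K^2-\frac B{2M}.$$
By Cauchy–Schwarz, $\|N_k\|\le\|g_k\|$ and (3.1),
$$\mathbb EU_K^2\le A_K\sum_kk\,\mathbb E\|g_k\|^2\le2A_K\sum_kk\,\mathbb E\|\nabla f(x_k)\|^2\le4A_K\big(B+A_KG_*^2\big).$$
With $\bar U=8c_0A_KM\omega$, the terms in $B$ cancel. Since $\|\nabla f(x_0)\|\le G_*+MR$, we conclude that
$$\mathbb Ef(y_K)-f^*\le\frac{3MR^2}{A_K}+8c_0^2M\omega^2+\frac{G_*^2}M.$$
Finally, $A_K\ge(K+1)^2/4\ge(T/(480\rho))^2$, which proves (2.3).

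If $\rho\ge2$ and $T\ge\nu$, Lemma 3.1 gives $\rho R/T\le2D\delta^2\le30\omega$. For $M=L+G/\omega$ we have $M\omega^2=L\omega^2+G\omega$ and $G_*^2/M\le G\omega$. This proves (2.4). □

We turn to the lower bounds, which use two tools.

**Masking.** Suppose that $\nabla f(x)=-\gamma n+\gamma\delta a$, with $\gamma>0$, $\|n\|=1$ and $\|a\|\le1$. Let $\theta=4/(T+4)$. The *masked oracle* returns $-\gamma n+\gamma\delta a/\theta$ with probability $\theta$, and $-\gamma n$ otherwise. It is unbiased. Because $\delta\le1/2$, its variance is at most
$$\gamma^2\delta^2(1-\theta)/\theta=\gamma^2\nu/4\le\nu\|\nabla f(x)\|^2.$$
Toss the $T$ coins in advance, and let $\mathcal E$ be the event that all of them select the answer $-\gamma n$. Then $\Pr(\mathcal E)=(1+4/T)^{-T}\ge e^{-4}$.

**Smoothing.** If $F$ is finite and convex, its Moreau envelope $x\mapsto\min_y\{F(y)+\frac L2\|x-y\|^2\}$ is convex and $L$-smooth. Its gradient is $L(x-y)\in\partial F(y)$, where $y$ is the minimizer.

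*Proof of Proposition 2.2.* Let $n,p,x$ attain $\omega_X(\delta)>0$, and put $a=(x-p)/\|x-p\|$. Take $f_\pm(z)=-\frac G2\langle n\pm\delta a,z\rangle$ with masked oracles. For every $z\in X$, the two suboptimalities sum to at least
$$\frac G2\big(\langle n+\delta a,x\rangle+\langle n-\delta a,p\rangle-2\langle n,p\rangle\big)=\frac G2\omega_X(\delta).$$
On $\mathcal E$ the two instances produce the same output. One of them therefore has error at least $e^{-4}G\omega_X(\delta)/4$. □

*Proof of Theorem 2.3.* Let $\gamma=L\delta\kappa/20$ and
$$\psi_i(x)=\langle n,p_i-x\rangle+\delta\|x-p_i\|.$$
This function is convex and $2$-Lipschitz. Let $f_i$ be the Moreau envelope of $\gamma\max\{\psi_i,0\}$. Then $f_i\ge0=f_i(p_i)$, so the instance is interpolating.

Suppose that $x\in X$ and $\|x-p_i\|\ge\kappa/2$. Hypothesis 2 gives
$$\psi_i(x)\ge\delta\|x-p_i\|-\delta\kappa/4\ge\delta\|x-p_i\|/2\ge5\gamma/L.$$
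The minimizer $y$ in the envelope satisfies $\|x-y\|\le2\gamma/L$. Hence $\psi_i(y)\ge\psi_i(x)-4\gamma/L\ge\psi_i(x)/5>0$, and so
$$\nabla f_i(x)=-\gamma n+\gamma\delta a\ \text{ for some }\|a\|\le1,\qquad f_i(x)\ge\gamma\delta\|x-p_i\|/10.$$
Use the masked oracle at all such $x$, and exact gradients elsewhere.

Fix the algorithm's random seed, and consider the reference run in which every answer is $-\gamma n$. Call $i$ *missed* if every query of this run is at distance at least $\kappa/2$ from $p_i$ and its output is at distance at least $\lambda$. Each query excludes at most one index, and the output excludes at most $m/4$. At least $m/2$ indices are therefore missed.

If $i$ is missed and $\mathcal E$ occurs, the run on $f_i$ coincides with the reference run. Its suboptimality is then at least $\gamma\delta\lambda/10$. Averaging over $i$ and the seed, some $f_i$ has error at least $e^{-4}L\delta^2\kappa\lambda/400$. □

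*Proof of Corollary 2.4.* By a volume comparison, a $k$-dimensional ball of radius $a$ contains $2^k$ points at mutual distance at least $a/2$. Except in (b), we take $\lambda=\kappa/2$.

(a) In each case one exposed face contains $4T$ points at mutual distance at least $cD$. For the half-ball, use the flat face. For the simplex and the $\ell_1$-ball, use the standard basis vectors. For the cube, the Gilbert–Varshamov bound gives $e^{(d-1)/8}$ vertices of a facet at mutual Hamming distance at least $(d-1)/4$.

(b) Let $j=\lceil8T^{1/(d-1)}\rceil$, and place a grid of $j^{d-1}$ points with spacing $\kappa=1/j$ in a facet. An open ball of radius $\lambda=1/16$ meets at most $j/8+1\le j/4$ values of the first grid coordinate. So Theorem 2.3 applies.

(c) In a ball of radius $r$, the cross-section of radius $r\delta/8$ lies at depth at most $r\delta^2/64$ below the pole. Take points in it with $\kappa=r\delta/16$. The error is at least $cLr^2\delta^4$.

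(d) Put $\omega=\omega_X(\delta)$ and $H(s)=\omega\min\{s/\delta,(s/\delta)^2\}$. We claim that $\omega_X\ge H/27$. For $s\ge\delta$ this follows from convexity. For $s\le\delta$, Lemma 3.1 at scale $s$ gives $\omega_X(\delta)\le\omega_X(s)\big(1+\frac{51}2\delta^2/s^2\big)$, which implies the claim.

Let $\Lambda$ be the intersection of two balls of radius $r=\omega/\delta^2$ whose boundaries meet in a sphere of radius $r\delta$. Its diameter is $2r\delta$. Each unit normal to $\Lambda$ is a nonnegative combination, of total weight at least one, of unit normals to the balls at the same point. Hence $\langle n,p-x\rangle\ge\|x-p\|^2/(2r)$ on $\Lambda$, and
$$\omega_\Lambda(s)\le\min\{2r\delta s,\ rs^2/2\}\le2H(s).$$
The cross-section used in (c) lies in $\Lambda$, so the error on $\Lambda$ is at least $cL\omega^2$. Take $X'=\Lambda/54$, which changes only the constant. □

The same lens with $\omega=D\delta^\beta/2$ gives the middle row of the table in Section 1. Its modulus is at most $Ds^\beta$ for every $s$. At $s=\delta$ it is at least $r(\sqrt{1+\delta^2}-1)\ge\omega/3$, so Proposition 2.2 supplies the term in $G$.

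## 4 Future Work

**Low-dimensional sets.** For $\rho\ge2$ and $G\ge L\omega_X(\delta)$, our bounds match on every set. Under exact interpolation they match on the sets in the table and in the worst case for each modulus, but we have not proved that they match on every individual set. On $[0,1]^3$, for example, the rate for feasible algorithms lies between $T^{-3/2}$ and $T^{-1}$.

**Adaptivity.** Algorithm 1 needs upper bounds on $L$, $\rho$ and $\omega_X(\delta)$, and on $G$ when interpolation fails. It would be useful to learn the curvature from the projections themselves.

**Infeasible queries on polytopes.** Theorem 2.5 uses rotational symmetry. We do not know whether queries outside the set can help on the simplex or the cube.

## References

Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. arXiv:1407.1537, 2014.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

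P. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.

O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *NIPS*, 2017.

D. Garber and E. Hazan. Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 2017.

S. Ilandarideva, A. Juditsky, G. Lan, and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

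B. Paul-Dubois-Taine, V. S. Portella, and S. Randhawa. Acceleration with stochastic linear coupling. Manuscript, University of British Columbia, 2019.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. *NeurIPS*, 2024.

V. Valls, S. Wang, Y. Jiang, and L. Tassiulas. Accelerated convex optimization with stochastic gradients: Generalizing the strong-growth condition. arXiv:2207.11833, 2022.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

Y. Xie, R. Bollapragada, R. Byrd, and J. Nocedal. Constrained and composite optimization via adaptive sampling methods. arXiv preprint, 2020.

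## A Proof of Lemma 3.1

Put $\kappa=2\omega/s$. Let $(n,p)$ and $(n',p')$ be supporting pairs with $\|n-n'\|\le s/2$. Then
$$\langle n,p-p'\rangle\le\langle n-n',p-p'\rangle\le\tfrac s2\|p-p'\|.$$
The definition of the modulus gives $\omega\ge\frac s2\|p-p'\|$, that is, $\|p-p'\|\le\kappa$.

Any two unit vectors $n,n'$ are joined by a spherical arc of length at most $\frac\pi2\|n-n'\|$. Cut it into pieces of length at most $s/2$, and choose a support point at each cut. For arbitrary supporting pairs this gives
$$\|p-p'\|\le\kappa\big(1+\pi\|n-n'\|/s\big). \tag{A.1}$$
The endpoints of a diameter are support points for opposite normals. Hence $D\le2\omega(s+2\pi)/s^2$. This shows that $\omega>0$, and that $Ds^2\le15\omega$ when $s\le1$.

Now fix a supporting pair $(n,p)$ and $x\in X\setminus\{p\}$. Set
$$\ell=\|x-p\|,\qquad a=(x-p)/\ell,\qquad \theta=-\langle n,a\rangle\in[0,1].$$
Let $t>2\theta$. Then $n+ta\ne0$, since equality would force $t=\theta=1$. Its normalization $n'$ satisfies $\|n'-n\|\le2t$. For a support point $p'$ of $n'$,
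$$t\|p'-p\|\ge\langle n+ta,p'-p\rangle\ge\langle n+ta,x-p\rangle=(t-\theta)\ell\ge t\ell/2.$$
Apply (A.1) and let $t$ decrease to $2\theta$. We get $\ell\le2\kappa(1+4\pi\theta/s)$. Multiply by $\ell$ and use $2\kappa\ell\le\ell^2/2+2\kappa^2$:
$$\ell^2\le4\kappa^2+\frac{16\pi\kappa}s\theta\ell=\frac{\omega}{s^2}\big(16\omega+32\pi\theta\ell\big)\le2r(\omega+\theta\ell).$$
Since $\theta\ell=\langle n,p-x\rangle$, the lemma follows. □

## B Proof of Theorem 2.5

The losses have two parts. The first is a noiseless least-squares loss whose samples say little about the solution. The second enforces strong growth everywhere, but hides its dependence on the solution behind a chain of length $T$.

**Construction.** By symmetry and convexity $\omega^\circ\ge0$, and we may assume $\omega^\circ>0$. Let $\epsilon=\delta/4$, and let $(t^*,\kappa)\in Y$ attain $h_Y(1,\epsilon)$. Since $t^*\le h_Y(1,0)$, we have $\epsilon\kappa\ge\omega^\circ$. Set
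$$\kappa_1=\kappa-\frac{\omega^\circ}{4\epsilon},\quad \zeta=\sqrt{\frac{\kappa^2-\kappa_1^2}T},\quad \tau=\frac\zeta{4T},\quad \mu=\frac{L\tau}{256\kappa},\quad \sigma=\sqrt{\frac\nu2}.$$
These numbers are positive and independent of $d$, and $\zeta\le\kappa$.

Split $\mathbb R^{d-1}$ into orthogonal subspaces $E_1,E_2$, each of dimension at least $m=\lfloor(d-1)/2\rfloor$. Independently draw a uniform unit vector $v\in E_1$ and a uniform orthonormal family $e_1,\dots,e_T\in E_2$. Put
$$y^*=\kappa_1v-\zeta\sum_ie_i,\qquad x^*=(t^*,y^*).$$
Then $\|y^*\|=\kappa$, so $x^*\in X$. Define
$$\Psi(y)=\max\Big\{4(\|y\|-\kappa),\ \ \frac{\zeta}{6\kappa}\|y-y^*\|,\ \ \max_{i\le T}\big(\langle e_i,y\rangle+\zeta-i\tau\big)\Big\},$$
$$q(y)=\min_{y'}\Big\{\mu\Psi(y')^2+\frac L4\|y-y'\|^2\Big\}.$$
The function $\Psi$ is convex, nonnegative and zero at $y^*$. So $q$ is convex and $L/2$-smooth, with $q(y^*)=0$. The middle term of $\Psi$ gives $q(y)\ge\alpha\|y-y^*\|^2$ for some $\alpha>0$ independent of $d$.

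A sample is $a=\epsilon v+w$, where $w$ is uniform on the sphere of radius $\sigma$ in $E_1\cap v^\perp$. Its loss at $x=(t,y)$ is
$$\ell(x;a)=\frac L8\langle(1,a),x-x^*\rangle^2+q(y).$$
Every loss is convex, nonnegative and zero at $x^*$. Its smoothness constant is at most $\frac L4(1+\epsilon^2+\sigma^2)+\frac L2\le\rho L$. The mean $f$ has smoothness constant at most $\frac L4\max\{1+\epsilon^2,\sigma^2/(m-1)\}+\frac L2$, which is at most $L$ for large $d$.

**Strong growth.** Let $\varrho(x)=\langle(1,\epsilon v),x^*-x\rangle$. The first coordinate of $\nabla f(x)$ is $-\frac L4\varrho(x)$, so
$$\tfrac L4|\varrho(x)|\le\|\nabla f(x)\|.$$
By convexity, $\langle\nabla q(y),y-y^*\rangle\ge q(y)$. Therefore
$$\langle\nabla f(x),(0,y-y^*)\rangle\ge\alpha\|y-y^*\|^2-\tfrac L4\epsilon|\varrho(x)|\,\|y-y^*\|,$$
which implies $\alpha\|y-y^*\|\le2\|\nabla f(x)\|$.

The random part of $\nabla\ell(x;a)$ is $\frac L4\big(-\varrho(x)(0,w)+\langle w,y-y^*\rangle(1,a)\big)$. Hence
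$$\sqrt{\mathbb E\|\nabla\ell(x;a)-\nabla f(x)\|^2}\le\frac{L\sigma}4\Big(|\varrho(x)|+\sqrt{\frac{1+\epsilon^2+\sigma^2}{m-1}}\,\|y-y^*\|\Big)\le\sigma\big(1+O(m^{-1/2})\big)\|\nabla f(x)\|,$$
uniformly in $x$. For large $d$ this is at most $\sqrt\nu\,\|\nabla f(x)\|$, so (2.2) holds on $\mathbb R^d$.

**The chain hides $y^*$.** Define
$$\Psi_j(y)=\max\Big\{0,\ 4(\|y\|-\kappa),\ \max_{i\le j}\big(\langle e_i,y\rangle+\zeta-i\tau\big)\Big\}\le\Psi(y),$$
and let $q_j\le q$ be the corresponding envelope. In the *simulated run*, the $j$-th query $(t_j,y_j)$ is answered using the sample $a_j$, with $q_j$ in place of $q$.

In this run, $y_j$ depends only on the samples, the seed and $e_1,\dots,e_{j-1}$. Given these, $\mathbb E\langle e_i,y_j\rangle^2\le\|y_j\|^2/(m-T)$ for $i\ge j$. By Markov's inequality and a union bound, the event
$$|\langle e_i,y_j\rangle|\le\frac{\tau\|y_j\|}{12\kappa}\quad\text{for all }j\le i\le T \tag{B.1}$$
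has probability tending to one as $d\to\infty$, uniformly over algorithms.

Assume (B.1), and let $y'$ be the minimizer defining $q_j(y_j)$. We claim that $\Psi(y')=\Psi_j(y')$.

- If $\|y'\|\ge2\kappa$, the term $4(\|y'\|-\kappa)\ge2\|y'\|$ dominates all the others.
- If $\|y'\|<2\kappa$, then $\Psi_j(y')\le4\kappa$. Since $\Psi_j$ is $4$-Lipschitz, $\|y_j-y'\|\le64\mu\kappa/L=\tau/4$. Thus $\|y_j\|\le3\kappa$, and (B.1) gives $|\langle e_i,y'\rangle|\le\tau/2$ for $i\ge j$. The $j$-th chain term therefore dominates all later ones. It is also at least $\zeta-T\tau-\tau/2\ge\zeta/2$, while the middle term of $\Psi$ is at most $\zeta/2$.

The claim gives $q(y_j)=q_j(y_j)$. Both functions are differentiable and $q\ge q_j$, so their gradients at $y_j$ agree as well. By induction on $j$, the real and simulated runs coincide on the event (B.1).

**The samples say little about $v$.** For every sample,
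$$\langle(1,a),x^*\rangle=t^*+\epsilon\kappa_1=h_Y(1,0)+\tfrac34\omega^\circ,$$
which is a fixed number. The simulated output $\tilde x$ is therefore a function of $a_1,\dots,a_T$, the vectors $e_i$ and the seed. The last two are independent of $(v,a_1,\dots,a_T)$.

Let $P$ be the projection onto the span of the samples. The law of $(v,a_1,\dots,a_T)$ is invariant under orthogonal maps of $E_1$, so it is determined by the law of its Gram matrix. Replacing $v$ by $(2P-I)v$ preserves both this invariance and the Gram matrix, and hence the law. Consequently,
$$\bar v:=\mathbb E[v\mid a_1,\dots,a_T]=\mathbb E[Pv\mid a_1,\dots,a_T].$$

Let $\lambda_{\min}$ be the least eigenvalue of the Gram matrix of $w_1,\dots,w_T$. For $z\in\mathbb R^T$,
$$\Big|\Big\langle v,\sum_jz_ja_j\Big\rangle\Big|\le\epsilon\sqrt T\|z\|,\qquad \Big\|\sum_jz_ja_j\Big\|\ge\sqrt{\lambda_{\min}}\,\|z\|.$$
So $\|Pv\|\le\min\{1,\epsilon\sqrt{T/\lambda_{\min}}\}$. As $d\to\infty$, $\lambda_{\min}\to\sigma^2$ in probability, and $\epsilon\sqrt T/\sigma=\sqrt2/4$. Thus $\mathbb E\|\bar v\|\le1/2$ for large $d$.

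**Conclusion.** Convexity of $h_Y$ gives $h_Y(1,\epsilon\theta)\le h_Y(1,0)+\theta\omega^\circ$ for $\theta\in[0,1]$. Since $\tilde x\in X$,
$$\mathbb E\varrho(\tilde x)\ge h_Y(1,0)+\tfrac34\omega^\circ-\mathbb E\,h_Y(1,\epsilon\|\bar v\|)\ge\omega^\circ/4.$$
The function $\varrho$ is bounded on $X$ independently of $d$, and the real output $\hat x$ equals $\tilde x$ with probability tending to one. Hence $\mathbb E\varrho(\hat x)\ge\omega^\circ/5$ for large $d$. We have $f^*=0$ and $f\ge\frac L8\varrho^2$, so Jensen's inequality gives
$$\mathbb Ef(\hat x)-f^*\ge\frac{L(\omega^\circ)^2}{200}.$$
This holds on average over $v,e_1,\dots,e_T$, and therefore for some fixed choice of them. □
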